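# Quasi-linear list decoding of Reed–Solomon codes beyond the Johnson radius, outside rate 1/4 and small characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for minimal interpolation bases decode Reed–Solomon codes of length $n$ and rate $\rho$ in quasi-linear time from agreement $(\sqrt\rho+\delta)n$, but their cost blows up as $\delta\to0$. We show that quasi-linear time is possible on the other side of this threshold, the Johnson bound. For every fixed rate $\rho\ne1/4$ there is an $\varepsilon>0$ such that, in characteristic zero or greater than $1/(\sqrt\rho-\rho)$, all codewords with agreement at least $(\sqrt\rho-\varepsilon)n$ are roots of one bivariate polynomial of bounded $Y$-degree. We compute this polynomial deterministically in $O(\mathsf M(n)\log^2n)$ field operations, for arbitrary evaluation points and arbitrary errors. The bound on the characteristic is sharp for infinitely many rates. Under similar restrictions, and for finitely many reliability values whose normalized sum at each position is below one, the same algorithm passes the Kötter–Vardy bound for soft decoding. It interpolates a differential equation, interpolates again modulo that equation, and eliminates the derivative.

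## 1. Introduction

### 1.1. Context

List decoding a Reed–Solomon code means finding all polynomials $f$ of degree at most $\rho n$ that pass through many of $n$ given points $(x_i,y_i)\in\mathbb K^2$. Guruswami and Sudan [11] solve this problem for agreement above $\sqrt\rho\,n$, by interpolating a polynomial $F(X,Y)$ that has every solution as a root in $Y$. Kötter and Vardy [17] treat weighted points in the same way. This interpolation is a principal application of the minimal interpolation bases of Jeannerod, Neiger, Schost and Villard [13].

Near the threshold $\sqrt\rho\,n$, the multiplicities and the $Y$-degree of $F$ grow without bound, so faster interpolation alone cannot keep the cost quasi-linear. Recent algorithms [3, 14] pass the threshold in polynomial time over prime fields, by replacing $F$ with a differential equation. We know of no quasi-linear method for solving such equations.

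We show that, slightly beyond the threshold, the differential equation can be turned back into an algebraic equation of bounded degree.

### 1.2. Weighted reconstruction

We treat hard and soft decoding together.

**Definition 1.1 (Profile).** A *profile* consists of distinct weights $a_1,\dots,a_t\in(0,1)$ and frequencies $\phi_1,\dots,\phi_t>0$ of sum $1$. We set
$$\rho=\sum_j\phi_ja_j^2,\qquad \beta=\sum_j\phi_ja_j(1-a_j)\in(0,1/4].$$
The profile is *resonant* if $1/\beta,\ a_1/\beta,\dots,a_t/\beta$ are all integers.

> **Problem 1 (Weighted reconstruction with margin $\varepsilon$).**
>
> *Input:* $n\ge1/\varepsilon$ distinct points $(x_i,y_i)\in\mathbb K^2$ with weights $\alpha_i\in\{a_1,\dots,a_t\}$, such that
> - the number of points of weight $a_j$ is within $\varepsilon n$ of $\phi_jn$, for each $j$;
> - $\sum_{i:\,x_i=x}\alpha_i<1$ for each $x\in\mathbb K$.
>
> *Output:* a nonzero $F\in\mathbb K[X,Y]$ with $F(X,f)=0$ for every *close* $f\in\mathbb K[X]$, that is, every $f$ with
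> $$\deg f\le(\rho+\varepsilon)n\qquad\text{and}\qquad\sum_{i:\,f(x_i)=y_i}\alpha_i\ge(\rho-\varepsilon)n .$$

### 1.3. Main results

Let $\mathsf M(n)$ be the cost of multiplying polynomials of degree $n$, which is quasi-linear over every field.

**Theorem 1.2.** *For every non-resonant profile there is an $\varepsilon>0$ with the following property. Let $\mathbb K$ have characteristic zero or greater than $5/(4\beta)$; if $t=1$, greater than $1/\beta$ suffices. Then a deterministic algorithm solves Problem 1 in $O(\mathsf M(n)\log^2n)$ operations in $\mathbb K$, with $\deg_YF=O(1)$ and $\deg_XF=O(n)$. The implied constants depend only on the profile.*

Hard decoding is the case of a single weight.

**Theorem 1.3.** *For every $\rho\in(0,1)$ other than $1/4$ there are $\varepsilon>0$ and $L$ with the following property. Let $\mathbb K$ have characteristic zero or greater than $1/(\sqrt\rho-\rho)$, and let $n\ge1/\varepsilon$ points $(x_i,y_i)$ with distinct $x_i$ be given.*

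*Then at most $L$ polynomials of degree at most $\rho n$ pass through $(\sqrt\rho-\varepsilon)n$ or more of the points. A nonzero $F$ of $Y$-degree at most $L$ having them all as roots is computed deterministically in $O(\mathsf M(n)\log^2n)$ operations. If $\mathbb K=\mathbb F_q$, they are listed in an expected number $\tilde O(n\log q)$ of operations.*

Our $\varepsilon$ is small and the implied constants are large; we have not optimized either. We do not know whether the exception $\rho=1/4$ can be removed. Characteristics $2$ and $3$ are never covered.

### 1.4. Overview of the algorithm

A first interpolation gives an equation $Q(X,f,f')=0$, of degree at most two in $f'$, that holds for all close $f$. For a factor $P$ of $Q$, we then impose the interpolation conditions only modulo $P$. A solution that is not a multiple of $P$ is a second equation, and a resultant eliminates $f'$. Multiples of $P$ solve this problem trivially, so one minimal interpolant would not do. We use a whole minimal basis (Section 4).

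The main difficulty is to prove that a second equation exists. A dimension count reduces this to the size of one additive quantity, the *defect* $h$ (Section 5). If $h(P)\ge\eta n$ for a constant $\eta>0$, a second equation exists. If some bivariate polynomial of bounded $Y$-degree has defect at most $-\eta n$, ordinary interpolation already passes the threshold. In Section 6 we show that one of these two cases must occur: otherwise two Bézout inequalities are both nearly tight, which forces resonance.

## 2. Applications and comparisons with previous work

### 2.1. List decoding of Reed–Solomon codes

*Proof of Theorem 1.3 from Theorem 1.2.* Take the single weight $a=\sqrt\rho$, so that $\beta=\sqrt\rho-\rho$. Agreement $(a-\varepsilon)n$ gives total weight at least $(\rho-\varepsilon)n$. If this profile is resonant, then $a/\beta=1/(1-a)$ and $(1-a)/\beta=1/a$ are integers, which forces $a=1/2$.

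Over $\mathbb F_q$, the roots in $\mathbb K[X]$ of a polynomial of $Y$-degree $O(1)$ and $X$-degree $O(n)$ are found in expected $\tilde O(n\log q)$ operations [1, 18]. Multipoint evaluation selects those with enough agreement. ∎

At agreement $(\sqrt\rho+\delta)n$, the Guruswami–Sudan multiplicity and $Y$-degree are of order $1/\delta$. Alekhnovich [1] obtained quasi-linear time for fixed $\delta>0$. The algorithms of [6, 13] cost $\tilde O(n\delta^{-\omega-1})$, where $\omega$ is the exponent of matrix multiplication. Under its hypotheses, Theorem 1.3 removes the dependence on $\delta$ and allows $\delta$ to be slightly negative.

Brakensiek, Chen, Putterman, Zhang and Zheng [3] and Jeronimo [14] decode up to capacity over prime fields; see also [12]. Their radius is much larger than ours, while their bounds on time and list size are polynomial. Quasi-linear decoders up to capacity are known for folded Reed–Solomon and multiplicity codes [10]. For ordinary Reed–Solomon codes with worst-case errors, we are not aware of an earlier quasi-linear decoder that reaches the Johnson radius.

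### 2.2. The characteristic

Some restriction is necessary. Alrabiah, Goyal and Guruswami [2] show that the Johnson radius is essentially the limit of polynomial list size for certain constant-rate codes over extension fields.

The classical subspace polynomials show that our bound can be sharp. Let $p$ be an odd prime, let $n=p^e$ with $e\ge2$, and take the points $(x,x^{n/p})$ for $x\in\mathbb F_n$. The monic vanishing polynomial of an affine $\mathbb F_p$-hyperplane has the form $X^{n/p}-f$ with $\deg f\le n/p^2$. So at rate $\rho=1/p^2$, at least $n$ polynomials have agreement $\sqrt\rho\,n$.

At this rate, $1/(\sqrt\rho-\rho)=p^2/(p-1)<p+2$. Hence the conclusion of Theorem 1.3 fails in characteristic $p$ and holds in every larger characteristic.

### 2.3. Soft decoding and list recovery

As its multiplicities tend to infinity, the Kötter–Vardy algorithm finds the polynomials of degree at most $k$ whose total weight exceeds $(k\sum_i\alpha_i^2)^{1/2}$. This condition is invariant under scaling of the weights, so we may normalize them by $\sum_i\alpha_i^2=k$. Writing $k=\rho n$, the threshold is then $\rho n$. Theorem 1.2 lowers it to $(\rho-\varepsilon)n$, using bounded multiplicities.

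For list recovery, suppose that each of $N$ positions has $\ell\ge2$ candidate symbols, and that the degree bound is $RN$ with $R\ell<1$. Take $n=\ell N$ and the single weight $a=\sqrt{R/\ell}$. Then $\ell a<1$, and the profile is not resonant because $a<1/2$. In characteristic zero or greater than $1/(a-a^2)$, we thus handle agreement $(\sqrt{R\ell}-\varepsilon)N$ in quasi-linear time, with no exceptional rate.

### 2.4. Origins of the method

Interpolating with a variable for the unknown derivative is the idea of [3]. Our first equation is a low-order case of it. Eliminating a variable between several interpolants appears in [19] and in [7], where their independence is a heuristic assumption. Constructing a second polynomial modulo a first is also used in incidence geometry [16].

The analysis is modelled on Bogomolov's treatment of curves on surfaces of general type [4], which passes from symmetric differentials to foliations. The sum of our inequalities (6) and (7) is a form of the tangency formula for foliations [5]. None of this theory is needed below.

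## 3. The decoding algorithm

Fix a non-resonant profile and put $k=\lfloor(\rho+\varepsilon)n\rfloor\ge\rho n$. We have
$$k=\rho n+O(\varepsilon n),\qquad\sum_i\alpha_i^2=\rho n+O(\varepsilon n),\qquad\sum_i\alpha_i=(\rho+\beta)n+O(\varepsilon n).\tag{1}$$

For nonzero $Q\in\mathbb K[X,Y,Z]$, we use the following notation.

- $w(Q)$ is its degree when $X,Y,Z$ have degrees $1,k,k$.
- $\nu_i(Q)$ is the $T$-adic valuation of $Q^{(i)}=Q(x_i+T,\ y_i+TU,\ U+TV)\in\mathbb K[T,U,V]$.
- The *defect* of $Q$ is $h(Q)=w(Q)-\sum_i\alpha_i\nu_i(Q)+\beta n\deg_ZQ$.
- $Q[f]$ stands for $Q(X,f,f')$.

The functions $w$, $\nu_i$ and $h$ are additive on products, and we set $\nu_i(0)=\infty$. For $Q\in\mathbb K[X,Y]$, $\nu_i(Q)$ is the usual multiplicity at $(x_i,y_i)$. We call $Q$ *primitive* if it has no nonconstant factor in $\mathbb K[X,Y]$.

Call a positive integer $s$ *admissible* if every $sa_j$ is within $\theta=s^{-1/t}$ of an integer. By Dirichlet's approximation theorem there are infinitely many such $s$. For admissible $s$, let $s_i$ be an integer nearest to $s\alpha_i$, and let $d=\lfloor(s\rho-2\theta)n\rfloor$.

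**Definition 3.1.** Let $P\in\mathbb K[X,Y,Z]$, possibly zero. An *$(m,s,P)$-interpolant* is a polynomial $R$ such that

1. $\deg_ZR\le m$ and $w(R)<d$;
2. for each $i$, some multiple $H_i$ of $P$ with $\deg_ZH_i\le m$ satisfies $\nu_i(R-H_i)\ge s_i$;
3. $R$ is not a multiple of $P$.

**Lemma 3.2.** *Let $\varepsilon\le s^{-2}$ and let $R$ be an $(m,s,P)$-interpolant. If $f$ is close and $P[f]=0$, then $R[f]=0$.*

*Proof.* If $f(x_i)=y_i$, write $f(x_i+T)=y_i+Tu(T)$. Then $f'(x_i+T)=u+Tu'$. Substituting $U=u$ and $V=u'$ shows that $R[f]=(R-H_i)[f]$ vanishes to order at least $s_i$ at $x_i$. These orders add up to at least $s(\rho-\varepsilon)n-\theta n\ge d$, whereas $\deg R[f]<d$. ∎

The next three propositions are proved in Sections 4, 5 and 6.

**Proposition 3.3.** *Fix $m$ and $s$, and let $P=0$ or $w(P)=O(n)$. There is a deterministic procedure $\mathrm{Interpolate}(m,s,P)$ that returns an $(m,s,P)$-interpolant, or reports that none exists, in $O(\mathsf M(n)\log^2n)$ operations.*

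**Proposition 3.4.** *In each statement below, $s$ is admissible and $\varepsilon\le s^{-2}$. If $s$ is large enough in terms of the profile:*

*(i) a $(2,s,0)$-interpolant exists.*

*Let $C,\eta>0$ and $m=1+\lceil1/\eta\rceil$. If $s$ is large enough in terms of the profile, $C$ and $\eta$:*

*(ii) if some nonzero $B\in\mathbb K[X,Y]$ has $w(B)\le2Cn$ and $h(B)\le-\eta n$, then a $(0,s,0)$-interpolant exists;*

*(iii) if $P$ is primitive, $\deg_ZP\in\{1,2\}$, $w(P)\le Cn$ and $h(P)\ge\eta n$, then an $(m,s,P)$-interpolant exists.*

**Proposition 3.5.** *For every $C>0$ there is an $\eta>0$ such that the following holds when $\varepsilon\le\eta$ and the characteristic is as in Theorem 1.2. Suppose that*
$$h(B)>-\eta n\quad\text{for all nonzero }B\in\mathbb K[X,Y]\text{ with }w(B)\le2Cn.\tag{N}$$
*Then every irreducible $P$ with $\deg_ZP\in\{1,2\}$ and $w(P)\le Cn$ satisfies $h(P)\ge\eta n$.*

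We choose the constants in the following order. All of them depend only on the profile.

1. Take $s$ as in Proposition 3.4(i), and put $C=s$.
2. Take $\eta$ from Proposition 3.5, and put $m=1+\lceil1/\eta\rceil$.
3. Take an admissible $s'\ge s$ large enough for Proposition 3.4(ii) and (iii).
4. Put $\varepsilon=\min(\eta,\ s'^{-2})$.

> **Algorithm 1 (Reconstruct).**
>
> *Input and output:* as in Problem 1.
>
> 1. If $\mathrm{Interpolate}(0,s',0)$ returns a polynomial, return it.
> 2. $Q\leftarrow\mathrm{Interpolate}(2,s,0)$.
> 3. Write $Q=FP$ with $F\in\mathbb K[X,Y]$ and $P$ primitive.
> 4. While $\deg_ZP>0$:
>    - a. $R\leftarrow\mathrm{Interpolate}(m,s',P)$ and $G\leftarrow\gcd(P,R)$;
>    - b. $F\leftarrow F\cdot\operatorname{Res}_Z(P/G,\ R/G)$;
>    - c. $P\leftarrow G$.
> 5. Return $F$.

*Proof of Theorem 1.2.* If Step 1 returns, its output is correct by Lemma 3.2. Otherwise (N) holds, by Proposition 3.4(ii). Step 2 succeeds by Proposition 3.4(i). It gives $w(Q)\le Cn$, and $Q[f]=0$ for all close $f$.

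We show that the loop preserves the following: $F\ne0$, $P$ is a primitive divisor of $Q$, and every close $f$ satisfies $F[f]=0$ or $P[f]=0$.

Each irreducible factor of $P$ has $Z$-degree $1$ or $2$. Proposition 3.5 and additivity give $h(P)\ge\eta n$. So $R$ exists, by Proposition 3.4(iii). Since $P$ is primitive and does not divide $R$, the quotient $P/G$ has positive $Z$-degree. It is coprime to $R/G$, so the resultant is a nonzero element of the ideal $(P/G,R/G)$.

Let $f$ be close with $P[f]=0$. Then $R[f]=0$ by Lemma 3.2. Either $G[f]=0$, or both $P/G$ and $R/G$ vanish at $f$, and then so does their resultant. This proves the invariant.

The $Z$-degree of $P$ drops at each iteration. After at most two iterations $P$ is a nonzero constant, so $F$ is correct.

All the polynomials involved have degree $O(1)$ in $Y,Z$ and degree $O(n)$ in $X$. Using pseudo-remainder sequences, their contents, gcds, quotients and resultants take $O(1)$ products, divisions and gcds in $\mathbb K[X]$. This costs $O(\mathsf M(n)\log n)$ operations [9]. There are at most four calls to Interpolate. ∎

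## 4. Interpolation modulo a polynomial

We use the following case of [13, Theorem 1.5]. Let $\mathbf J\in\mathbb K^{\sigma\times\sigma}$ be a Jordan matrix, given by its sorted list of blocks. Let $\mathbf e_1,\dots,\mathbf e_r\in\mathbb K^\sigma$, and let a shift in $\mathbb N^r$ be given. Suppose that $r=O(1)$ and that $\sigma$ and the entries of the shift are $O(n)$. Then a basis of
$$\Big\{(p_1,\dots,p_r)\in\mathbb K[X]^r:\ \sum_j\mathbf e_j\,p_j(\mathbf J)=0\Big\}$$
that is reduced for this shift is computed deterministically in $O(\mathsf M(n)\log^2n)$ operations.

*Proof of Proposition 3.3.* Consider the $\mathbb K[X]$-module of polynomials of $Z$-degree at most $m$. Let $\mathfrak E_i$ be its quotient by the submodule of those that satisfy condition 2 of Definition 3.1 at point $i$.

To compute $\mathfrak E_i$, apply the map $R\mapsto R^{(i)}\bmod T^{s_i}$. Its image is spanned by the images of the $O(1)$ polynomials
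$$(X-x_i)^e(Y-y_i)^aZ^b,\qquad e+a<s_i,\quad b\le m.$$
The image of the multiples of $P$ is spanned by $P^{(i)}$ times those with $b\le m-\deg_ZP$.

All the truncations $P^{(i)}\bmod T^{s_i}$ are obtained in $O(\mathsf M(n)\log n)$ operations by simultaneous modular reduction [9]. The element $X-x_i$ acts nilpotently on $\mathfrak E_i$. Thus $O(1)$ further operations per point give a Jordan basis of $\mathfrak E_i$.

Let $\mathbf J$ represent multiplication by $X$ on $\bigoplus_i\mathfrak E_i$. As vectors $\mathbf e_j$, take the classes of the $O(1)$ monomials $Y^aZ^b$ with $b\le m$ and $k(a+b)<d$, with shifts $k(a+b)$. The shifted degree of a row is then the weighted degree $w$ of the corresponding polynomial.

Compute a reduced basis. By the predictable-degree property [15, Theorem 6.3-13], every polynomial satisfying conditions 1 and 2 is a $\mathbb K[X]$-combination of the basis rows of shifted degree less than $d$. So an interpolant exists exactly when one of these rows is not a multiple of $P$. We test each of them. ∎

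## 5. Counting interpolants

For $s\ge2m$, let $\Phi(m,s)$ be the codimension of the condition $\nu_i\ge s$ among polynomials of $Z$-degree at most $m$. We need its exact value, because we will subtract two such codimensions.

**Lemma 5.1.** *In every characteristic,*
$$\Phi(m,s)=\frac{(m+1)(s+1)(s-m)}2+\frac{m(m+1)(m+2)}3 .$$

*Proof.* Move the point to the origin and put $\xi=XZ/Y$. The monomial $X^{c+b}Y^{j-b}Z^b$ equals $X^cY^j\xi^b$. So every polynomial of $Z$-degree at most $m$ is uniquely a sum of terms $X^cY^jq_{c,j}(\xi)$, where the exponents of $q_{c,j}$ lie between $\max(0,-c)$ and $M=\min(m,j)$.

The substitution defining $\nu_i$ sends such a term to $T^{c+j}U^jq_{c,j}(1+TV/U)$. This involves only the monomials $T^{c+j+r}U^{j-r}V^r$, so different pairs $(c,j)$ do not interact.

The condition is therefore that each $q_{c,j}$ vanishes at $1$ to order at least $s-j-c$. As $q_{c,j}$ ranges over polynomials with consecutive exponents, the number of independent conditions on it is the number of integers $r\ge0$ with $r\le M-\max(0,-c)$ and $r<s-j-c$.

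For fixed $j$ and $r\le M$, there are $\max(0,\ s-j+M-2r)$ such values of $c$. Summing separately over $r\le j\le m$ and over $j>m$ gives
$$\Phi(m,s)=\sum_{r=0}^m\left[(m-r+1)(s-2r)+\binom{s-2r}2\right].$$
With $u=m-2r$, the summand is $(s-m+u)(s+1+2u)/2$. The mean of $u$ is $0$ and the mean of $u^2$ is $m(m+2)/3$. The formula follows. ∎

**Lemma 5.2.** *(a) If $X-x_i$ does not divide $P$, then $\nu_i(P)\le2w(P)/k$.*

*(b) There is a $\gamma>0$, depending only on the profile, such that $h(b)\ge\gamma\deg b$ for all nonzero $b\in\mathbb K[X]$.*

*Proof.* (a) At the origin, the inverse substitution is $T=X$, $U=Y/X$, $V=(XZ-Y)/X^2$. The total degree of $P^{(i)}$ in $U,V$ is at most $w(P)/k$. Hence $X$ divides $P$ to order at least $\nu_i(P)-2w(P)/k$.

(b) Only finitely many sums of weights are less than $1$. Let $1-\gamma$ be the largest. Then $\sum_i\alpha_i\nu_i(b)\le(1-\gamma)\deg b$. ∎

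Let $\Psi(m,d)$ be the dimension of the space of polynomials with $Z$-degree at most $m$ and $w<d$. For nonzero $P$ with $m_0=\deg_ZP\le m$, put
$$\chi(m,P)=\Psi\big(m-m_0,\ d-w(P)\big)-\sum_i\Phi\big(m-m_0,\ s_i-\nu_i(P)\big).$$

**Lemma 5.3.** *Suppose that $P$ has no nonconstant factor in $\mathbb K[X]$, and that $m$ and $w(P)/n$ are bounded. For large admissible $s$ and $\varepsilon\le s^{-2}$,*
$$\chi(m,P)=(m-m_0+1)\,s\left(\frac{m+m_0-1}2\,\beta n-h(P)\right)+O(\theta sn).$$
*The implied constant depends only on the profile and the two bounds.*

*Proof.* Put $m'=m-m_0$. The $\nu_i(P)$ are bounded by Lemma 5.2(a), so Lemma 5.1 applies for large $s$. Errors of size $O(n)$ or $O(s^2\varepsilon n)$ are $O(\theta sn)$, because $\theta s\ge1$.

For $x\ge0$ we have $\sum_{a\ge0}\max(0,x-ka)=x^2/(2k)+x/2+O(k)$. Apply this with $x=d-w(P)-kb$ for $0\le b\le m'$. By (1) and $d=s\rho n+O(\theta n)$, the first term of $\chi$ is
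$$(m'+1)\left(\frac{s^2\rho n}2-s\,w(P)-\frac{m'-1}2\,s\rho n\right)+O(\theta sn).$$
By Lemma 5.1, (1) and $s_i=s\alpha_i+O(\theta)$, the sum subtracted from it is
$$(m'+1)\left(\frac{s^2\rho n}2-s\sum_i\alpha_i\nu_i(P)-\frac{m'-1}2\,s(\rho+\beta)n\right)+O(\theta sn).$$
Take the difference and use the definition of $h$. ∎

*Proof of Proposition 3.4.* Recall that $\theta\to0$ as $s\to\infty$, and that $\beta\le1/4$.

(i) The number of unknowns minus the number of conditions is $\chi(2,1)=\frac32s\beta n+O(\theta sn)$. This is positive for large $s$.

(ii) By Lemma 5.2(b), we may remove from $B$ its factors in $\mathbb K[X]$. With $j=\lceil1/\eta\rceil$,
$$\chi(0,B^j)=s\big(-\beta n/2-j\,h(B)\big)+O(\theta sn)\ge\tfrac78sn-O(\theta sn)>0.$$
So some nonzero $H\in\mathbb K[X,Y]$ has $w(H)<d-w(B^j)$ and $\nu_i(H)\ge s_i-\nu_i(B^j)$ for all $i$. Then $B^jH$ is a $(0,s,0)$-interpolant.

(iii) Let $m_0=\deg_ZP$. Since $\nu_i(PH)=\nu_i(P)+\nu_i(H)$, multiplication by $P$ induces an injection
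$$\{\deg_Z\le m-m_0\}\big/\{\nu_i\ge s_i-\nu_i(P)\}\ \longrightarrow\ \{\deg_Z\le m\}\big/\{\nu_i\ge s_i\}.$$
Its cokernel is the module $\mathfrak E_i$ of Section 4. Hence
$$\dim\mathfrak E_i=\Phi(m,s_i)-\Phi\big(m-m_0,\ s_i-\nu_i(P)\big).$$

The polynomials satisfying conditions 1 and 2 form a space of dimension at least $\Psi(m,d)-\sum_i\dim\mathfrak E_i$. The multiples of $P$ in it form a subspace of dimension $\Psi(m-m_0,d-w(P))$. The difference of these dimensions is at least
$$\chi(m,1)-\chi(m,P)=s\left((m-m_0+1)\,h(P)+\frac{m_0(m_0-2)}2\,\beta n\right)+O(\theta sn).$$
As $m-m_0+1\ge1/\eta$, this is at least $\frac78sn-O(\theta sn)>0$. ∎

## 6. Equations of small defect

### 6.1. Intersection numbers

For coprime $F,G\in\mathbb K[X,Y]$, let $I_i(F,G)$ be the dimension of the localization of $\mathbb K[X,Y]/(F,G)$ at $(x_i,y_i)$. The *initial form* of $F$ at a point is the lowest nonzero homogeneous part of its expansion there. We write $\lambda_F=\deg_YF$.

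The next two facts are classical (compare [8]). We include the short proofs.

**Lemma 6.1.** *Let $F,G$ be nonzero and coprime.*

*(a) $I_i(F,G)\ge\nu_i(F)\nu_i(G)+g$, where $g$ is the degree of the gcd of their initial forms at point $i$.*

*(b) $\sum_iI_i(F,G)\le\lambda_Fw(G)+\lambda_G\big(w(F)-k\lambda_F\big)\le w(F)w(G)/k$.*

*Proof.* (a) Let $\mathfrak m$ be the ideal of the point in $\mathcal R=\mathbb K[X,Y]$, and let $c=\nu_i(F)$ and $e=\nu_i(G)$. Consider the map
$$\mathcal R/\mathfrak m^{e}\times\mathcal R/\mathfrak m^{c}\to\mathcal R/\mathfrak m^{c+e},\qquad(u,v)\mapsto uF+vG.$$
Its cokernel has dimension $ce+\dim\ker$, and this is at most $I_i(F,G)$. Write the initial forms as $\Delta F_0$ and $\Delta G_0$ with $\deg\Delta=g$. The kernel contains $(HG_0,-HF_0)$ for every form $H$ of degree $g-1$, so its dimension is at least $g$.

(b) Let $\mathcal V(\ell,e)$ be the space of bivariate polynomials with $Y$-degree less than $\ell$ and $w<e$. For $e\ge k\ell$ its dimension is $\ell e-k\binom\ell2$. Take $e\gg\ell\gg0$. The multiples of $F$, of $G$ and of $FG$ in $\mathcal V(\ell,e)$ are isomorphic to spaces of the same kind.

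By inclusion–exclusion, the sum of the first two has codimension $\lambda_Fw(G)+\lambda_Gw(F)-k\lambda_F\lambda_G$. The quotient by this sum maps onto $\mathcal R/(F,G)$, which gives the first inequality. The second follows from $\lambda_G\le w(G)/k$. ∎

### 6.2. Proof of Proposition 3.5

Assume (N), and let $P$ be irreducible with $\deg_ZP\in\{1,2\}$, $w(P)\le Cn$ and $h(P)<\eta n$. We derive a contradiction for small $\eta$. All implied constants depend only on the profile and $C$. Since $\varepsilon\le\eta$, the errors in (1) are $O(\eta n)$.

**Step 1: $P$ is linear in $Z$.** Suppose that $\deg_ZP=2$. The characteristic is not $2$, so the discriminant $\Delta\in\mathbb K[X,Y]$ of $P$ in $Z$ is nonzero. It satisfies $w(\Delta)\le2w(P)-2k$.

The discriminant of $P^{(i)}$ in $V$ is $T^2\Delta^{(i)}$, so $\nu_i(\Delta)\ge2\nu_i(P)-2$. By (1),
$$h(\Delta)\le2h(P)-4\beta n+2\Big(\sum_i\alpha_i-k\Big)\le-2\beta n+O(\eta n).$$
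This contradicts (N). Thus $P=BZ-A$, with $A,B\in\mathbb K[X,Y]$ coprime and $B\ne0$.

**Step 2: the factors of $B$ have small defect.** We have
$$P^{(i)}=\big(UB^{(i)}-A^{(i)}\big)+TV\,B^{(i)},\tag{2}$$
and neither $A^{(i)}$ nor $B^{(i)}$ involves $V$. Hence $\nu_i(P)\le\nu_i(B)+1$. By (1),
$$h(P)-h(B)=\big[w(P)-w(B)-k\big]+\sum_i\alpha_i\big[\nu_i(B)+1-\nu_i(P)\big]+O(\eta n).$$
All the brackets are nonnegative, and the left side is at most $2\eta n$ by (N). It follows that:

- $h(B)=O(\eta n)$;
- $w(P)=w(B)+k+O(\eta n)$;
- $\nu_i(P)=\nu_i(B)+1$ for all but $O(\eta n)$ points.

Factor $B=bD$ with $b\in\mathbb K[X]$ and $D=\prod_jS_j^{n_j}$, where the $S_j$ are distinct irreducible polynomials of positive $Y$-degree. Since $\lambda_D\le C/\rho$, there are boundedly many factors. Each has defect greater than $-\eta n$, and $h(b)\ge\gamma\deg b$. By additivity,
$$\deg b=O(\eta n),\qquad h(S)=O(\eta n)\ \text{ for every divisor }S\text{ of }D.\tag{3}$$

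Call point $i$ *good* if $\nu_i(P)=\nu_i(B)+1$ and $b(x_i)\ne0$. Boundedly many points share an abscissa, so all but $O(\eta n)$ points are good.

**Step 3: local inequalities.** Move a good point $i$ to the origin and put $\mu=\nu_i(B)=\nu_i(D)$. By (2), the polynomial $YB-XA$ has multiplicity at least $\mu+2$. So $A\ne0$, $\mu\ge1$, and the initial forms of $B$ and $A$ are $XH$ and $YH$ for one form $H$ of degree $\mu-1$.

Let $S$ divide $D$ and put $u=\nu_i(S)$. Set $\delta_i(S)=1$ if $X$ divides the initial form of $S$, and $\delta_i(S)=0$ otherwise. This initial form divides $XH$. It therefore shares a factor of degree $u-\delta_i(S)$ with $YH$. Lemma 6.1(a) gives
$$I_i(S,A)\ge u\mu+u-\delta_i(S).\tag{4}$$

If moreover $\partial_YS$ is nonzero and coprime to $S$, then
$$I_i(S,\partial_YS)\ge u^2-u+\delta_i(S).\tag{5}$$
This is clear if $u=0$. If $u\ge1$ and $\nu_i(\partial_YS)\ge u$, the left side is at least $u^2$. In the remaining case, the initial form of $\partial_YS$ is the $Y$-derivative of that of $S$. It has degree $u-1$ and is divisible by $X$ when $\delta_i(S)=1$, so Lemma 6.1(a) applies.

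**Step 4: global inequalities.** For a divisor $S$ of $D$, define
$$r_S=\frac{w(S)}k,\qquad \mathbf v_S=\big(\nu_i(S)-r_S\alpha_i\big)_i\in\mathbb R^n,\qquad\kappa_S=\sum_i\nu_i(S)-w(S),\qquad\delta_S=\sum_{i\text{ good}}\delta_i(S).$$
The number $r_S$ and the entries of $\mathbf v_S$ are bounded, and $\mathbf v_D=\sum_jn_j\mathbf v_{S_j}$.

By (1) and (3), $\sum_i\alpha_iv_{S,i}=O(\eta n)$. So for divisors $S,S'$ of $D$,
$$\sum_i\nu_i(S)\nu_i(S')=\langle\mathbf v_S,\mathbf v_{S'}\rangle+kr_Sr_{S'}+O(\eta n),\qquad \kappa_S=\sum_iv_{S,i}+r_S\beta n+O(\eta n).$$
Restricting these sums to good points changes them by $O(\eta n)$.

Step 2 gives $w(A)\le w(D)+k+O(\eta n)$. By Lemma 6.1(b),
$$\sum_iI_i(S,A)\le kr_Sr_D+w(S)+O(\eta n).$$
Summing (4) over the good points yields
$$\langle\mathbf v_S,\mathbf v_D\rangle+\kappa_S-\delta_S\le O(\eta n).\tag{6}$$

Take $S=D$ in (6). Since $\delta_D\le n$,
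$$r_D\beta n\le n-\sum_i\big(v_{D,i}^2+v_{D,i}\big)+O(\eta n)\le\tfrac54n+O(\eta n).$$
If $t=1$, then $\sum_iv_{D,i}=O(\eta n)$, and $5/4$ may be replaced by $1$. Now $\lambda_D\le r_D$ and $\lambda_D$ is an integer. So for small $\eta$ we have $\lambda_D\le5/(4\beta)$, and $\lambda_D\le1/\beta$ if $t=1$. By the hypothesis on the characteristic, each $\partial_YS_j$ is nonzero, and hence coprime to $S_j$.

For $S=S_j$, Lemma 6.1(b) now gives
$$\sum_iI_i(S,\partial_YS)\le\lambda_S\big(w(S)-k\big)+(\lambda_S-1)\big(w(S)-k\lambda_S\big)=kr_S^2-k(r_S-\lambda_S)^2-w(S).$$
Summing (5) over the good points yields
$$\|\mathbf v_S\|^2+k(r_S-\lambda_S)^2-\kappa_S+\delta_S\le O(\eta n).\tag{7}$$

**Step 5: resonance.** Add (6) and (7) for $S=S_j$, multiply by $n_j$, and sum over $j$. The terms $\kappa$ and $\delta$ cancel, leaving
$$\|\mathbf v_D\|^2+\sum_jn_j\Big(\|\mathbf v_{S_j}\|^2+k\big(r_{S_j}-\lambda_{S_j}\big)^2\Big)\le O(\eta n).$$
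All the terms on the left are nonnegative. By additivity and the Cauchy–Schwarz inequality, every divisor $S$ of $D$ therefore satisfies
$$\sum_i\big(\nu_i(S)-\lambda_S\alpha_i\big)^2=O(\eta n),\qquad\kappa_S=\lambda_S\beta n+O(\sqrt\eta\,n).\tag{8}$$

Inequality (6) for $S=D$ gives $\lambda_D\beta\le1+O(\sqrt\eta)$. Conversely, at every good point $X$ divides the initial form of $D$, and hence that of some $S_j$. By (7) and (8),
$$n-O(\eta n)\le\sum_j\delta_{S_j}\le\sum_j\kappa_{S_j}+O(\eta n)\le\lambda_D\beta n+O(\sqrt\eta\,n).$$
Thus $|\lambda_D\beta-1|=O(\sqrt\eta)$.

The multiplicities $\nu_i(D)$ are integers, and the weight $a_j$ occurs at least $(\phi_j-\eta)n$ times. So (8) also shows that each $\lambda_Da_j$ is within $O(\sqrt\eta)$ of an integer.

Since the profile is not resonant, the quantity
$$|\lambda\beta-1|+\sum_j\operatorname{dist}(\lambda a_j,\mathbb Z)$$
is positive for every integer $\lambda$. It has a positive minimum over $0\le\lambda\le C/\rho$, yet it is $O(\sqrt\eta)$ at $\lambda=\lambda_D$. For small $\eta$ this is a contradiction. ∎
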